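\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumptions}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for a Noise Tolerant SQP Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Oztoprak and Byrd that their sequential quadratic programming (SQP) method for noisy inequality constrained problems keeps returning to a region where the optimality error is proportional to the noise. The proof rests on one line search lemma and one Lagrangian inequality. The lemma has a free parameter, and a second choice of that parameter gives the feasibility theorem for the same method. We recover the original radius for the optimality measure and the parameter range that the original argument treats. Beyond these, the printed statement is false, as two examples show. We prove it there with correction factors whose order cannot be improved.
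\end{abstract}

\section{Introduction}

When functions and derivatives carry errors that cannot be reduced, an optimization method cannot be expected to converge to a stationary point. A convergence theory then looks for a \emph{critical region}: a set of nearly stationary points that the iterates visit infinitely often.

Berahas, Byrd and Nocedal \cite{bbn} analyzed a relaxed Armijo line search for noisy unconstrained problems, and Oztoprak, Byrd and Nocedal \cite{obn} carried it over to equality constraints. Hansknecht, Kirches and Manns \cite{hkm} obtained a critical region for successive linear programming. Recently, Oztoprak and Byrd \cite{ob} proposed the method rSQP for noisy inequality constraints, with a relaxed quadratic programming (QP) subproblem related to those of \cite{bh,bln}. Their main result \cite[Theorem 3.21]{ob} gives a critical region for optimality of radius $O(\epsilon)$ at noise level $\epsilon$, provided that the QP multipliers are bounded. Without that condition, \cite[Theorem 3.8]{ob} gives a region for feasibility of radius $O(\sqrt\epsilon)$. We know of no other proofs of these results. The analysis in \cite{ob} runs through Lemmas 3.2--3.7, 3.10 and 3.12--3.20 of that paper. It passes back and forth between noisy and exact stationarity measures, analyzes the line search twice, and makes three descent arguments.

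In this paper, we analyze the line search once, with no reference to the exact stationarity measures or to regularity. We fix an arbitrary reference steplength $a$. A step shorter than $a$ is judged by Taylor's theorem, and a longer one by the test that accepted it. This bounds the lower limit of the reduction that the algorithm predicts (Lemma~\ref{lem:key}). The two theorems are two choices of $a$. Regularity enters only through the inequality \eqref{eq:lag}, and the exact measures appear only in the last step.

The main theorem cannot be proved exactly as printed, so we state how our Theorem~\ref{thm:opt} compares with it. The argument in \cite{ob} treats a measure $\psi_o(x_k;H_k)$ that depends on the Hessian approximation $H_k$, and its steplength bound needs an Armijo parameter $\theta_2\le 2/3$. For that measure and range we obtain the printed radius. Passing to the measure $\psi_o(x_k)$ of the printed statement costs a factor linear in the condition number bound for $H_k$, and allowing $\theta_2>2/3$ costs a factor $1/(3(1-\theta_2))$. Section~\ref{sec:disc} shows that factors of both orders are necessary, and that one coefficient in the feasibility theorem also needs a correction.

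Several ingredients are borrowed. The Taylor estimate for the merit function is standard and appears in \cite{obn,ob}. We take the bound on the direction, the elementary noise estimates and the scaled merit function from \cite{ob}, and prove what we use. Inequality \eqref{eq:lag} is the classical exact penalty property \cite[Chapter 17]{nw}, which \cite{ob} derives with subdifferentials. Bounding a noisy criticality measure first is the approach of \cite{hkm}, and sorting steps by a threshold is familiar from probabilistic line search analysis \cite{cs,bcs}. The comparison of two quadratic models in Lemma~\ref{lem:reg}(c) is of a kind well known for proximal methods \cite{kns}.

Section~\ref{sec:alg} recalls the problem and the algorithm. Section~\ref{sec:conv} contains the proofs, followed by the two examples.

\section{The Noise Tolerant SQP Algorithm}\label{sec:alg}

The problem, with $f:\R^n\to\R$ and $c=(c^1,\dots,c^m):\R^n\to\R^m$, is
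\begin{equation}\label{eq:nlp}
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad c(x)\le 0 .
\end{equation}
We write $g=\nabla f$ and $J=\nabla c$. A tilde marks a noisy evaluation, and a subscript $k$ marks evaluation at the iterate $x_k$. The norm $\|\cdot\|$ is Euclidean, $[t]_+=\max\{t,0\}$ componentwise, and $\mathbf 1$ is the vector of ones.

\begin{assum}[on the problem]\label{as:nlp}
\leavevmode
\begin{enumerate}
\item The functions $f$ and $c^i$ are $C^2$, and $f$ is bounded below. There are $L_f,L_c>0$ with $\|\nabla^2f\|\le L_f$ and $\|\nabla^2c^i\|\le L_c$.
\item $|\tilde f-f|\le\epsilon_f$, \ $\|\tilde g-g\|\le\epsilon_g$, \ $\|\tilde c-c\|_\infty\le\epsilon_c$ \ and \ $\|\tilde J^T-J^T\|_\infty\le\epsilon_J$.
\item The exact and noisy objective gradients have norm at most $G$.
\end{enumerate}
\end{assum}

\subsection{Definitions}

Each quantity defined here has a noisy counterpart, built from the noisy data and written with a tilde.

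\paragraph{Constraint violation and merit function.} Let
\[
v(x)=\|[c(x)]_+\|_\infty,\qquad \phi_\pi(x)=f(x)+\pi v(x),\qquad l_k(d)=\|[c_k+J_k^Td]_+\|_\infty .
\]
The model $l_k$ is convex, and $l_k(0)=v(x_k)$.

\paragraph{Stationarity measures.} Fix $\Delta>0$ and put $\rho_k=\min_{\|d\|\le\Delta}l_k(d)$. For positive definite $H$, the measures of \cite{ob} are
\begin{align}
\psi_v(x_k)&=l_k(0)-\rho_k,\nonumber\\
\psi_o(x_k;H)&=-\min\big\{g_k^Td+\tfrac12d^THd\ :\ c_k+J_k^Td\le\rho_k\mathbf 1\big\}.\label{eq:qp}
\end{align}
The same formulas define them at any point $x$. The constraint in \eqref{eq:qp} says that $l_k(d)\le\rho_k$. Hence the QP has a feasible point of norm at most $\Delta$, and a unique solution. We have $\psi_v\ge0$, while $\psi_o$ can be negative at infeasible points.

\subsection{Algorithm Description}

\begin{algorithm}[h]
\caption{rSQP \cite{ob}}\label{alg}
\begin{algorithmic}[1]
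\State Choose $x_0$, $\pi_{-1}\ge1$ and $\theta_1,\theta_2\in(0,1)$. Repeat Steps 2--4 for $k=0,1,\dots$
\State \textit{[Direction.]} Choose $H_k$, and let $d_k$ solve the noisy version of \eqref{eq:qp} with $H=H_k$. Put $u_k=\tilde l_k(0)-\tilde l_k(d_k)$.
\State \textit{[Penalty parameter.]} Keep $\pi_k=\pi_{k-1}$ if this value satisfies
\begin{equation}\label{eq:pen}
p_k:=\tilde\psi_o(x_k;H_k)+\pi_ku_k\ \ge\ \theta_1\pi_ku_k .
\end{equation}
Otherwise take the least $\pi_k\ge1.1\pi_{k-1}$ that does.
\State \textit{[Line search.]} Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:ls}
\tilde\phi_{\pi_k}(x_k)-\tilde\phi_{\pi_k}(x_k+\alpha d_k)\ge\theta_2\alpha p_k-2\epsilon_R(\pi_k),\qquad \epsilon_R(\pi)=\epsilon_f+\pi\epsilon_c .
\end{equation}
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $p_k$ is the reduction predicted by the noisy quadratic model of the merit function. Feasibility of $d_k$ gives
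\begin{equation}\label{eq:u}
u_k\ge\tilde\psi_v(x_k)\ge0 .
\end{equation}
Step 3 is well defined. If $u_k>0$, then \eqref{eq:pen} holds for large $\pi_k$. If $u_k=0$, then $d=0$ is feasible for the noisy QP, so $\tilde\psi_o(x_k;H_k)\ge0$ and \eqref{eq:pen} holds already.

We have made explicit two conventions that the proofs in \cite{ob} use (see Lemmas 3.13 and 3.19 there). The relaxation vector is a multiple of $\mathbf 1$, and the penalty parameter changes only when \eqref{eq:pen} fails.

\section{Convergence Analysis}\label{sec:conv}

Assumptions~\ref{as:nlp} and the following are in force throughout.

\begin{assum}[on the algorithm]\label{as:alg}
The radius $\Delta$ is fixed, and the symmetric matrices $H_k$ satisfy $\sigma_nI\preceq H_k\preceq\sigma_1I$ with $\sigma_n>0$.
\end{assum}

We put $\kappa=\sigma_1/\sigma_n$ and, following \cite{ob}, $\psi_o(x)=\psi_o(x;\sigma_nI)$. We consider an infinite run in which at least one noise level is positive. The remaining cases are covered at the end of Section~\ref{sec:opt}.

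\subsection{The Direction and the Line Search}

Let $\bar d_k$ solve the exact QP \eqref{eq:qp} with $H=H_k$.

\begin{lem}\label{lem:r}
Both $d_k$ and $\bar d_k$ have norm at most $r=(4G+\sigma_1\Delta)/\sigma_n$.
\end{lem}

\begin{proof}
Let $d$ be either vector. Since $r\ge\Delta$, we may assume $\|d\|>\Delta$. Comparing $d$ with a feasible point of norm at most $\Delta$ gives
$\frac12\sigma_n\|d\|^2\le G(\|d\|+\Delta)+\frac12\sigma_1\Delta^2\le(2G+\frac12\sigma_1\Delta)\|d\|$.
\end{proof}

The map $y\mapsto\|[y]_+\|_\infty$ is $1$-Lipschitz in the $\ell_\infty$-norm. Therefore
\begin{equation}\label{eq:noise}
|\tilde\phi_\pi-\phi_\pi|\le\epsilon_R(\pi),\qquad |\tilde l_k(d)-l_k(d)|\le\epsilon_c+\epsilon_J\|d\|,
\end{equation}
and minimizing over $\|d\|\le\Delta$ gives
\begin{equation}\label{eq:rho}
|\tilde\rho_k-\rho_k|\le\epsilon_c+\epsilon_J\Delta,\qquad
|\tilde\psi_v(x_k)-\psi_v(x_k)|\le E^v:=2\epsilon_c+\epsilon_J\Delta .
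\end{equation}

The next lemma is the only place where we examine the line search or the progress of the iterates. Let $L_\pi=L_f+\pi L_c$ and $\eta_\pi=\epsilon_gr+\pi(2\epsilon_c+\epsilon_Jr)$. For a reference steplength $a>0$, define
\begin{equation}\label{eq:M}
M_\pi(a)=\max\left\{\frac{\eta_\pi+\frac12r^2[aL_\pi-\sigma_n]_+}{1-\theta_2},\ \frac{4\epsilon_R(\pi)}{\theta_2a}\right\}.
\end{equation}

\begin{lem}\label{lem:key}
For every $a>0$, \ $\displaystyle\liminf_{k\to\infty}\frac{p_k-M_{\pi_k}(a)}{\pi_k}\le0$.
\end{lem}

\begin{proof}
Consider an iteration with $p_k\ge M$, where $\pi=\pi_k$ and $M=M_\pi(a)$. For $0<\alpha\le\min\{1,a\}$,
\begin{align*}
\phi_\pi(x_k)-\phi_\pi(x_k+\alpha d_k)
&\ge\alpha\big(-g_k^Td_k+\pi(l_k(0)-l_k(d_k))\big)-\tfrac12\alpha^2L_\pi\|d_k\|^2\\
&\ge\alpha\big(p_k-\eta_\pi+\tfrac12d_k^TH_kd_k-\tfrac12aL_\pi\|d_k\|^2\big)\\
&\ge\alpha\big(p_k-(1-\theta_2)M\big)\ \ge\ \theta_2\alpha p_k .
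\end{align*}
The first line uses Taylor's theorem and the convexity of $l_k$. The second replaces exact data by noisy data, using \eqref{eq:noise} and $\|d_k\|\le r$. The third uses the first entry of \eqref{eq:M}. By \eqref{eq:noise}, every such $\alpha$ passes the test \eqref{eq:ls}, so $\alpha_k\ge\min\{1,a/2\}$.

If $\alpha_k\le a$, the display shows that $\phi_\pi$ falls by at least $\theta_2\alpha_kp_k$. If $\alpha_k>a$, then \eqref{eq:ls} and \eqref{eq:noise} show that it falls by at least $\theta_2\alpha_kp_k-4\epsilon_R(\pi)$, and $4\epsilon_R(\pi)\le\theta_2\alpha_kM$ by the second entry of \eqref{eq:M}. In both cases,
\begin{equation}\label{eq:dec}
\phi_\pi(x_k)-\phi_\pi(x_{k+1})\ge\theta_2\min\{1,a/2\}\,(p_k-M).
\end{equation}
Now let $\Phi_k=(f(x_k)-\inf f)/\pi_k+v(x_k)\ge0$. As $\pi_{k+1}\ge\pi_k$, the difference $\Phi_k-\Phi_{k+1}$ is at least the left side of \eqref{eq:dec} divided by $\pi_k$. If the lower limit were positive, $\Phi_k$ would fall by a fixed amount at every late iteration, which is impossible.
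\end{proof}

\subsection{Feasibility}

The feasibility theorem follows at once; it is not needed for the main theorem. Let $\bar\eta$, $\bar L$ and $\bar\epsilon$ be the values at $\pi=\pi_0$ of the nonincreasing functions $\eta_\pi/\pi$, $L_\pi/\pi$ and $\epsilon_R(\pi)/\pi$.

\begin{thm}\label{thm:feas}
Let $\tau\in(0,1)$,
\[
\beta\ge\frac12+\frac1{2\theta_1(1-\theta_2)},\qquad
\gamma=\frac{2\bar Lr^2}{\tau(1-\tau)(1-\theta_2)\theta_2\theta_1^2},\qquad
R=\max\Big\{\frac2\tau\beta\bar\eta,\ 2\sqrt{\gamma\bar\epsilon}\Big\}.
\]
Then infinitely many iterates lie in $\mathcal F=\{x:\psi_v(x)\le R\}$.
\end{thm}

\begin{proof}
By \eqref{eq:pen}, \eqref{eq:u} and \eqref{eq:rho}, $\psi_v(x_k)\le E^v+p_k/(\theta_1\pi_k)$. So Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:feas}
\liminf_{k\to\infty}\psi_v(x_k)\le\max\left\{E^v+\frac{\bar\eta+\frac12a\bar Lr^2}{\theta_1(1-\theta_2)},\ E^v+\frac{4\bar\epsilon}{\theta_1\theta_2a}\right\}.
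\end{equation}
Take $a=(1-\tau)\theta_1(1-\theta_2)R/(\bar Lr^2)$, and note that $E^v\le\bar\eta\le\tau R/2$. The first entry is at most $2\beta\bar\eta+(1-\tau)R/2<R$. The second equals $E^v+2\tau\gamma\bar\epsilon/R\le\tau R<R$.
\end{proof}

Theorem 3.8 of \cite{ob} uses $\beta=\theta_1(1-\theta_2)/\theta_2$. We recover it whenever this value is admissible above, as it is for the parameters $\theta_1=0.1$, $\theta_2=0.01$ used there. Example 2 shows that this value cannot be used in general.

\subsection{Optimality}\label{sec:opt}

\begin{cond}[Regularity]\label{cond}
For all $k$, the exact and noisy QPs \eqref{eq:qp} with $H=H_k$ have optimal multipliers of $\ell_\infty$-norm at most $\Lambda_{qp}$. We write $\Lambda=m\Lambda_{qp}$.
\end{cond}

\begin{lem}\label{lem:reg}
Under Condition~\ref{cond}, the following hold.
\begin{enumerate}
\item[(a)] For all large $k$, $\pi_k$ equals a constant $\hat\pi\le\max\{\pi_{-1},1.1\Lambda/(1-\theta_1)\}$.
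\item[(b)] $|\tilde\psi_o(x_k;H_k)-\psi_o(x_k;H_k)|\le E^o:=\epsilon_gr+\Lambda(2\epsilon_c+\epsilon_J(r+\Delta))$.
\item[(c)] $\psi_o(x_k;H_k)\le\psi_o(x_k)\le\kappa\,\psi_o(x_k;H_k)+(\kappa-1)\Lambda\,\psi_v(x_k)$.
\end{enumerate}
\end{lem}

\begin{proof}
The optimal value of a convex QP is the minimum of its Lagrangian at an optimal multiplier $\lambda\ge0$. Here $\lambda^T(c_k+J_k^Td-\rho_k\mathbf 1)\le\Lambda[l_k(d)-\rho_k]_+$, so
\begin{equation}\label{eq:lag}
-\psi_o(x_k;H_k)\le g_k^Td+\tfrac12d^TH_kd+\Lambda[l_k(d)-\rho_k]_+\qquad\text{for all }d\in\R^n .
\end{equation}
The same holds for the noisy data. Each claim is a choice of $d$.

(a) Put $d=0$ in the noisy inequality. With \eqref{eq:u} this gives $-\tilde\psi_o(x_k;H_k)\le\Lambda u_k$, so \eqref{eq:pen} holds whenever $\pi_k\ge\Lambda/(1-\theta_1)$. Every increase is by a factor of at least $1.1$, and the claim follows.

(b) Put $d=\bar d_k$ in the noisy inequality. Since $l_k(\bar d_k)\le\rho_k$, the estimates \eqref{eq:noise} and \eqref{eq:rho} give $\tilde l_k(\bar d_k)-\tilde\rho_k\le2\epsilon_c+\epsilon_J(r+\Delta)$. Hence $-\tilde\psi_o(x_k;H_k)\le-\psi_o(x_k;H_k)+E^o$. Exchanging the exact and noisy data gives the other direction.

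(c) The left inequality follows from $H_k\succeq\sigma_nI$. For the right one, let $s$ solve \eqref{eq:qp} with $H=\sigma_nI$, and put $d=s/\kappa$ in \eqref{eq:lag}. The first two terms sum to at most $-\psi_o(x_k)/\kappa$, because $H_k\preceq\kappa\sigma_nI$. By convexity, $l_k(s/\kappa)-\rho_k\le(1-1/\kappa)\psi_v(x_k)$. Multiplying by $\kappa$ gives the claim.
\end{proof}

\paragraph{Critical region for optimality.}
Any fixed $a\le\sigma_n/L_{\hat\pi}$ makes $M_{\hat\pi}(a)$ proportional to the noise. To match the constants of \cite{ob}, we take for $a$ the number $\bar\alpha$ used there. Define
\begin{gather*}
A=\max\{2\epsilon_f+E^o,\ \epsilon_gr/\theta_1^2\},\qquad
B=\max\{E^v,\ (2\epsilon_c+\epsilon_Jr)/\theta_1^2\},\qquad E=A+\hat\pi B,\\
\bar\alpha=\frac{[2-3\theta_2]_+\theta_1^2}{r^2}\min\Big\{\frac A{L_f},\frac B{L_c}\Big\}+\frac{\sigma_n}{2L_{\hat\pi}},\qquad
T=\max\Big\{4\omega E,\ \frac{32\,\epsilon_R(\hat\pi)}{3\theta_1\theta_2\bar\alpha}\Big\},
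\end{gather*}
where the two correction factors are
\[
\omega=\max\Big\{1,\frac1{3(1-\theta_2)}\Big\},\qquad K=1+(\kappa-1)\max\{1,\Lambda/\hat\pi\}.
\]
In the notation of \cite{ob}, $E=\hat\pi E_\epsilon(\hat\pi)$ and $(2-3\theta_2)\theta_1^2=4(1-\theta_4)(1-\theta_2)\theta_3$. Thus, for $\theta_2\le2/3$, the number $T$ is exactly the radius in \cite[Theorem 3.21]{ob}, and $\mathcal F_o=\{x:\hat\pi\psi_v(x)\le T\}$ is the region in \cite[Lemma 3.20]{ob}.

\begin{thm}\label{thm:opt}
Under Condition~\ref{cond}, infinitely many iterates satisfy
\begin{equation}\label{eq:main}
\Psi_k:=|\psi_o(x_k;H_k)|+\hat\pi\psi_v(x_k)\le T .
\end{equation}
All of these lie in
\[
\mathcal C=\{x\in\mathcal F_o:\ |\psi_o(x)|+\hat\pi\psi_v(x)\le KT\}.
\]
In particular, every departure from $\mathcal C$ is followed by a return.
\end{thm}

\begin{proof}
Let $k$ be so large that $\pi_k=\hat\pi$. By \eqref{eq:pen},
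\[
|\tilde\psi_o(x_k;H_k)|+\hat\pi u_k=\max\{p_k,\ 2\hat\pi u_k-p_k\}\le\frac{2-\theta_1}{\theta_1}\,p_k .
\]
By \eqref{eq:u}, \eqref{eq:rho} and Lemma~\ref{lem:reg}(b), $\Psi_k$ exceeds the left side by at most $E^o+\hat\pi E^v\le T/4$. Lemma~\ref{lem:key} therefore gives
\begin{equation}\label{eq:opt}
\liminf_{k\to\infty}\Psi_k\le\frac T4+\frac{2-\theta_1}{\theta_1}\,M_{\hat\pi}(\bar\alpha).
\end{equation}
It remains to insert the constants. We have $\eta_{\hat\pi}\le\theta_1^2E$ and $L_{\hat\pi}\min\{A/L_f,B/L_c\}\le E$. So the first entry of $M_{\hat\pi}(\bar\alpha)$ is at most
\[
\frac{1+[2-3\theta_2]_+}{1-\theta_2}\,\theta_1^2E=3\omega\theta_1^2E\le\tfrac34\theta_1^2T .
\]
The second entry is at most $\frac38\theta_1T$ by the definition of $T$. Hence
\[
\liminf_{k\to\infty}\Psi_k\le\tfrac14T+\tfrac34T\max\{\theta_1(2-\theta_1),\ 1-\tfrac12\theta_1\}<T,
\]
and \eqref{eq:main} holds infinitely often. For these iterates $\hat\pi\psi_v(x_k)\le T$, and Lemma~\ref{lem:reg}(c) gives $|\psi_o(x_k)|+\hat\pi\psi_v(x_k)\le K\Psi_k\le KT$.
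\end{proof}

The absolute values are absent from the statement in \cite{ob}; they only strengthen the conclusion.

\paragraph{Two boundary cases.}
If the backtracking never stops at some $x_k$, the proof of Lemma~\ref{lem:key} shows that $p_k<M_{\pi_k}(a)$ for every $a$. The same calculations then place $x_k$ itself in $\mathcal F$ and, under Condition~\ref{cond} with $\hat\pi=\pi_k$, in $\mathcal C$. If all four noise levels vanish, then $R=T=0$, and exact stationarity need not be reached in finitely many steps. In that case \eqref{eq:feas} with $a\to0$ gives $\liminf\psi_v(x_k)=0$, and under Condition~\ref{cond}, \eqref{eq:opt} gives $\liminf\Psi_k=0$.

\subsection{Discussion of the Constants}\label{sec:disc}

Theorem 3.21 of \cite{ob} asserts that $\psi_o(x_k)+\hat\pi\psi_v(x_k)\le T$ infinitely often, with neither of the factors $K$ and $\omega$, and with $2-3\theta_2$ in place of $[2-3\theta_2]_+$ in $\bar\alpha$. The last line of its proof uses $\psi_o(x_k)\le\psi_o(x_k;H_k)$, stated as Lemma 3.10 there, but this inequality holds in the opposite direction. Also, the proof of Lemma 3.18 there needs $\theta_4\le1$, that is, $\theta_2\le2/3$. The following examples show that the statement itself has to change at both points. They play no part in the proofs above.

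For $b>0$, let $h_b$ be a $C^2$ function with $h_b(y)=y^2/2$ for $|y|\le b$, with $0\le h_b''\le1$, and with $h_b''(y)=0$ for $|y|\ge b+1$. Then $h_b\ge0$ and $|h_b'|\le b+1$. Both examples have $m=1$, $\theta_1=\frac12$, $L_f=L_c=\Delta=\Lambda=\pi_{-1}=1$ and $\epsilon_c=\epsilon_J=0$. In particular $B=0$, so the first term of $\bar\alpha$ vanishes.

\paragraph{Example 1 (the factor $K$).}
Let $t\ge1$ and $s>0$. On $\R^2$, take $f(y,z)=h_{st}(y)+h_{st}(z)$ and $c\equiv-1$. Let $\theta_2=\frac12$, $\epsilon_f=s^2$ and $\epsilon_g=0$, and let all evaluations be exact. Put
\[
x_k=s\begin{bmatrix}t\\(-1)^k\end{bmatrix},\qquad
w_k=\begin{bmatrix}t\\(-1)^k/2\end{bmatrix},\qquad H_k=\tfrac14I+w_kw_k^T .
\]
Then $\sigma_n=\frac14$ and $K=\kappa=4t^2+2$. Direct multiplication gives $H_k(x_{k+1}-x_k)=-x_k=-g_k$, so $d_k=x_{k+1}-x_k$, $u_k=0$ and $p_k=s^2$. Since $f(x_{k+1})=f(x_k)$, the unit step passes \eqref{eq:ls}. Thus $\{x_k\}$ is a run of Algorithm~\ref{alg}, with zero multipliers and $\hat\pi=1$. Here $\bar\alpha=1/16$, and for every $k$,
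\[
\psi_o(x_k)=2\|x_k\|^2=\Big(\frac\kappa2+1\Big)\epsilon_f,\qquad\text{whereas}\qquad T=\frac{2048}3\,\epsilon_f .
\]
For $t\ge20$, no iterate lies in the printed region, however small $\epsilon_f$ is. A factor of order $\kappa$ is therefore necessary.

\paragraph{Example 2 (the factor $\omega$).}
Let $N\ge5$ and $\theta_2=N/(N+1)$. On $\R$, take $f(x)=h_2(x-2)$, $c(x)=Nx$, $H_k=1$ and $x_0=1$. Let $\epsilon_f=0$, $\epsilon_g=2$ and $G=3$, so that $r=13$. With $b_k=2^{-k-2}$, let the noisy gradient at $x_k$ be
\[
\tilde g_k=1+\tfrac12x_k+\big(x_k-2-\tfrac12b_kx_k\big)/\theta_2 .
\]
Suppose that $x_k\in[\frac12,1]$. Then $-1\le\tilde g_k\le x_k/2$, so the noise bound holds. Both QPs have the solution $-x_k$, with multipliers at most $2/N$. The value $\pi_k=1$ satisfies \eqref{eq:pen}, since $p_k=x_k(N+\tilde g_k-x_k/2)\ge Nx_k/2$. For $0<\alpha\le1$,
\[
\phi_1(x_k)-\phi_1(x_k+\alpha d_k)-\theta_2\alpha p_k=\tfrac12\alpha x_k^2(b_k-\alpha).
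\]
Hence $\alpha_k=b_k$ and $x_{k+1}=(1-b_k)x_k$. As $\sum_kb_k=\frac12$, induction shows that all iterates stay in $[\frac12,1]$. Consequently
\[
\psi_v(x_k)=Nx_k\ge N/2,\qquad \psi_o(x_k)=\tfrac12x_k^2-2x_k\ge-\tfrac32 .
\]
The printed radii are $416$ for optimality and $26/(\tau N)$ for feasibility. For large $N$, neither region is ever visited. Both radii must grow like $N+1=1/(1-\theta_2)$, as ours do.

\section{Conclusions}

Both convergence results for rSQP follow from a single bound on the predicted reduction, valid for every reference steplength. A reference steplength of order $\sqrt\epsilon$ gives the $O(\sqrt\epsilon)$ region for feasibility. When the multipliers are bounded, the penalty parameter settles, and a reference steplength of order one gives the $O(\epsilon)$ region for optimality. The orders in $\epsilon$ stated by Oztoprak and Byrd are thus confirmed. For $\theta_2\le2/3$, so is their explicit radius, provided that optimality is measured with the matrix $H_k$ that the algorithm uses.

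\end{document}
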